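# Additive classes of quasiconvex functions: penalties for half-spaces and concave denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive class is a set of continuous quasiconvex functions that is closed under sums. On an open convex subset of a Banach space of dimension at least three, we classify the maximal additive classes containing an exact penalty for every half-space. They correspond to the positive concave functions $u$, up to a constant factor. The class of $u$ consists of the locally Lipschitz functions $f$ for which $u^2\partial f$ is monotone, and it is the only maximal class containing all ratios $g/u$ with $g\ge 0$ continuous and convex. If every open half-space is a strict sublevel set of a member, then $u$ is affine and every member is a convex function divided by $u$. Both results fail on a planar disc, and the first fails for penalties of any fixed order greater than one. Without assuming penalties, we also classify the maximal nondegenerate classes of $C^2$ functions in finite dimension.

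**2020 Mathematics Subject Classification.** Primary 26B25; Secondary 49J52, 52A01, 90C32

**Keywords and phrases.** Quasiconvexity, sums, normal operator, exact penalty, fractional programming.

## 1 Introduction

The normal operator $N_f$ of a quasiconvex function assigns to each point the normal cone to the sublevel set through that point. It was introduced in [5]. Aussel and Daniilidis [2] gave it an axiomatic form, compared it with the cone generated by the subdifferential, and described the functions that share a given normal operator. The analogue of Rockafellar's integration theorem has recently been proved in separable Banach spaces [10]. The main obstacle to a calculus remains that a sum of quasiconvex functions need not be quasiconvex.

Some quasiconvex functions can be added. Theorem 4 of [2] identifies, under mild assumptions, the functions having the normal operator of $f$ with the $N_f\setminus\{0\}$-pseudoconvex functions, and this property is preserved by sums. Convex functions are a second example. Fractional programming supplies a third: the ratios of nonnegative convex functions to a fixed positive concave function (see [3]). It is natural to ask which other classes are closed under addition, and on which of them a theory of constrained optimization could be built.

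Earlier work concerns special sums or sufficient conditions. A function is convex if all its linear perturbations are quasiconvex ([7], see also [1]). Debreu and Koopmans [9] and Crouzeix and Lindberg [8] treated sums of functions of separate variables. Quah and Strulovici [12] gave a criterion for adding single crossing functions, which applies to derivatives of quasiconvex functions of one variable. Further families stable under sums appear in [4] and [11]. We know of no earlier classification of the maximal classes.

Our main result (Theorem 1, Section 3) shows that, in dimension at least three, a common concave denominator is unavoidable. Suppose that every half-space is a sublevel set of some member of the class, with linear growth at one boundary point. Then there is a positive concave function $u$, unique up to a factor, such that the class lies in the maximal class generated by the ratios $g/u$. No form is prescribed for the members and no differentiability is assumed. In Section 4 we deduce characterizations of convexity and a sum rule for normal operators. In Section 5 we classify the nondegenerate smooth classes, which are far more numerous, and use them to show that the assumptions are sharp.

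In what follows, $X\neq\{0\}$ is a real Banach space and $\Omega\subset X$ is nonempty, open and convex. We write $[f\le c]=\{x\in\Omega: f(x)\le c\}$, and similarly $[f<c]$ and $[f=c]$. For quasiconvex $f$,
$$N_f(x)=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le 0\ \text{ for all } y\in[f\le f(x)]\}.$$
The symbol $\partial$ denotes the Clarke subdifferential, and primes denote derivatives along a line. We let $\mathcal A\subset X^*\times\mathbb R$ be the open set of continuous affine functions that change sign on $\Omega$. Recall that a positive concave function on $\Omega$ is locally Lipschitz.

## 2 Additive classes and penalties

**Definition 1.** An *additive class* is a nonempty set $K$ of continuous quasiconvex functions $\Omega\to\mathbb R$ such that $K+K\subset K$. It is *maximal* if it is contained in no other additive class.

Positive multiples and pointwise limits of quasiconvex functions are quasiconvex. Hence $\alpha f+\beta g$ is quasiconvex for all $f,g\in K$ and $\alpha,\beta\ge0$. The next lemma is a three-point version of the ratio condition of [12].

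**Lemma 1.** *Let $f,g$ belong to an additive class and let $z\in\,]a,b[$. If $f(z)>f(a)$ and $g(z)>g(b)$, then $f(b)>f(z)$, $g(a)>g(z)$ and*
$$\big(f(z)-f(a)\big)\big(g(z)-g(b)\big)\le\big(f(b)-f(z)\big)\big(g(a)-g(z)\big).\tag{1}$$

*Proof.* Both factors on the right are nonnegative by quasiconvexity, so it suffices to prove (1). If (1) fails, there is $\alpha>0$ with
$$\alpha\big(f(z)-f(a)\big)>g(a)-g(z),\qquad \alpha\big(f(b)-f(z)\big)<g(z)-g(b).$$
Then $\alpha f+g$ is larger at $z$ than at both $a$ and $b$, a contradiction. □

We first place the classes of [2] in this setting. Given $T:\Omega\to2^{X^*}$, a function $f$ is *$T$-pseudoconvex* if $x^*\in T(x)$ and $\langle x^*,y-x\rangle\ge0$ imply $f(y)\ge f(x)$. Let $\mathcal P(T)$ be the set of continuous $T$-pseudoconvex functions. Call a class *ordinal* if it contains $\varphi\circ f$ for every member $f$ and every continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$.

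**Proposition 1.**

i) *If $T$ has nonempty values in $X^*\setminus\{0\}$, then $\mathcal P(T)$ is an ordinal additive class. Every ordinal additive class is contained in one of these.*

ii) *If $f$ is continuous and quasiconvex and $N_f(x)\ne\{0\}$ for all $x$, then $\mathcal P(N_f\setminus\{0\})$ is a maximal additive class.*

*Proof.* i) If $z\in\,]a,b[$ and $z^*\in T(z)$, one of $\langle z^*,a-z\rangle$ and $\langle z^*,b-z\rangle$ is nonnegative. So the members of $\mathcal P(T)$ are quasiconvex. The stability properties are clear.

Let $K$ be an ordinal additive class. Lemma 1, applied to $\min\{f,f(z)\}$ and $g$, shows that $f(z)>f(a)$ and $g(z)>g(b)$ never hold together for $f,g\in K$ and $z\in\,]a,b[$. Thus, for each $x$, the open set $W=\bigcup_{f\in K}[f<f(x)]$ is convex. As $x\notin W$, there is $x^*\neq0$ with $\langle x^*,y-x\rangle<0$ on $W$. Take $T(x)=\{x^*\}$.

ii) By continuity, $f\in\mathcal P(N_f\setminus\{0\})$. Let $g$ belong to a larger additive class, and let $x^*\in N_f(x)\setminus\{0\}$ and $\langle x^*,y-x\rangle>0$. For $z\in\,]x,y[$ we have $f(z)>f(x)$, so the argument above gives $g(z)\le g(y)$. Letting $z\to x$ yields $g(x)\le g(y)$. This extends by continuity to the case $\langle x^*,y-x\rangle=0$. □

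In $\mathcal P(T)$ the operator $T$ prescribes the directions in which all members increase. Such a class cannot describe both a linear constraint and the opposite one. The following classes can.

**Definition 2.** Let $u$ be positive and concave on $\Omega$. For $a,b\in\Omega$ and $\mu\in[0,1]$, put
$$\lambda_u(a,b,\mu)=\frac{\int_0^\mu u(a+t(b-a))^{-2}\,dt}{\int_0^1 u(a+t(b-a))^{-2}\,dt}.$$
We denote by $K_u$ the set of continuous functions $f$ such that, for all $a,b,\mu$ and $z=a+\mu(b-a)$,
$$f(z)\le\big(1-\lambda_u(a,b,\mu)\big)f(a)+\lambda_u(a,b,\mu)f(b).\tag{2}$$

Clearly $K_u$ is an additive class; in the language of [4], its members are B-vex with a common weight. Condition (2) says that on each line $f$ is a convex function of the parameter $\int u^{-2}dt$. Equivalently, on each line $f$ is locally Lipschitz and $u^2f'$ is nondecreasing on the set where it is defined.

**Lemma 2.** *If $g\ge0$ is continuous and convex, then $g/u\in K_u$. In particular, for $a\neq b$,*
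$$\lambda_u(a,b,\mu)\ge\mu\,\frac{u(b)}{u(z)}.\tag{3}$$

*Proof.* On a line, $u^2(g/u)'=ug'-gu'$ has distributional derivative $ug''-gu''\ge0$. For (3), apply (2) to $\ell^+/u$, where $\ell$ is continuous and affine, $\ell(a)=0$ and $\ell(b)=1$. □

**Definition 3.** Let $\ell\in\mathcal A$ and $\gamma\ge1$. A continuous function $f$ is a *penalty of order $\gamma$* for $\ell$ if $[f\le c]=[\ell\le0]$ for some $c\in\mathbb R$, and
$$\limsup_{t\searrow0}\frac{f(y+td)-c}{t^\gamma}>0\tag{4}$$
for some $y\in[\ell=0]$ and $d\in X$. A penalty of order $1$ is called *exact*.

Note that $f=c$ on $[\ell=0]$, and that an exact penalty has every order $\gamma>1$. Our axiom on a class $K$ is the following.

**(E)** For every $\gamma>1$, the set of $\ell\in\mathcal A$ for which $K$ contains a penalty of order $\gamma$ is dense in $\mathcal A$.

**Remark 1.** a) Axiom (E) holds if $K$ contains an exact penalty for every $\ell$. This is the case for $K_u$, which contains $\ell^+/u$.

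b) Suppose that $[f\le c]=[\ell\le0]$ and that, at one point $y\in[\ell=0]$, the cone $N_f(y)$ is generated by the upper Dini subdifferential. That subdifferential then has a nonzero element, so (4) holds with $\gamma=1$. Exactness is thus a weak form of the equality discussed in [2, Section 2].

## 3 Classification of the classes with penalties

Fix an additive class $K$. We shall obtain $u$ by integrating a multiplicative cyclic inequality.

A *step* is a triple $\sigma=(a,b,\mu)$ with $a\ne b$ in $\Omega$ and $\mu\in\mathbb Q\cap\,]0,1[$. We regard it as the homothety of center $a$ and ratio $\mu$, and say that it goes from $b$ to $z=a+\mu(b-a)$. The opposite step $\bar\sigma=(b,a,1-\mu)$ goes from $a$ to the same point $z$. Since $\Omega$ is open, one can go from any point to any other in one step.

Define
$$\lambda(\sigma)=\sup\left(\{0\}\cup\left\{\frac{f(z)-f(a)}{f(b)-f(a)}:\ f\in K,\ f(b)>f(a)\right\}\right)\in[0,1].$$
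If $s>0$ is one of the quotients defining $\lambda(\sigma)$ and $t>0$ is one of those defining $\lambda(\bar\sigma)$, then (1) reads $st\le(1-s)(1-t)$. Hence $\lambda(\sigma)+\lambda(\bar\sigma)\le1$.

For fixed $\mu$, the function $\lambda$ is lower semicontinuous in $(a,b)$. Let $\Lambda$ be its upper semicontinuous envelope in these variables. The lower semicontinuity of $\lambda(\bar\sigma)$ gives
$$\Lambda(\sigma)+\lambda(\bar\sigma)\le1.\tag{5}$$
A bounded semicontinuous function is continuous at the points of a residual set. So there is a symmetric residual set $G\subset\Omega\times\Omega$, disjoint from the diagonal, on which $\Lambda=\lambda$ for all rational $\mu$. Consequently
$$\Lambda(\sigma)+\Lambda(\bar\sigma)\le1\quad\text{whenever }(a,b)\in G.\tag{6}$$

A *chain* is a finite nonempty sequence of steps $\sigma_i=(a_i,b_i,\mu_i)$, each starting where the preceding one ends. Its *weight* is $\prod_i\Lambda(\sigma_i)/\mu_i$. A *cycle* is a chain that ends at its starting point.

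The composition of the homotheties of a cycle is a homothety of ratio $M=\prod_i\mu_i$ and center $b_1$. Solving for this fixed point shows that every $b_j$ is a convex combination of the centers $a_i$, with rational coefficients depending only on the ratios. If we fix the ratios and move the centers slightly, we therefore obtain a nearby cycle. Its weight is an upper semicontinuous function of the centers.

**Lemma 3.** *If $K$ satisfies (E), every cycle lying in a closed hyperplane has weight at least $1$.*

*Proof.* Fix $\gamma>1$. Suppose first that the hyperplane is $H=\{\ell=0\}$ and that $f\in K$ is a penalty of order $\gamma$ for $\ell$. Subtracting a constant, which does not affect $\lambda$, we take $c=0$. We claim that every cycle in $H$ satisfies
$$\prod_i\Lambda(\sigma_i)/\mu_i^{\gamma}\ge1.\tag{7}$$

If $(a,b,\mu)$ is a step in $H$ and $p\in[\ell>0]$, then $f(a)=0<f(p)$, and so
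$$f(a+\mu(p-a))\le\lambda(a,p,\mu)\,f(p).$$
The point $a+\mu(p-a)$ is again in $[\ell>0]$. Moreover $\limsup_{p\to b}\lambda(a,p,\mu)\le\Lambda(a,b,\mu)$.

Take $y,d$ as in (4), so that $\ell(y+td)>0$ for $t>0$. Consider a cycle in $H$ starting at $y$, and let $\theta>\prod_i\Lambda(\sigma_i)$. Following the cycle, we find $t_0>0$ such that
$$f(y+Mtd)\le\theta f(y+td)\qquad(0<t\le t_0).$$
Hence $f(y+td)\le C\theta^k$ for $M^{k+1}t_0<t\le M^kt_0$. By (4), $\theta\ge M^\gamma$. This proves (7) for cycles starting at $y$.

Given a cycle in $H$ starting elsewhere, go from $y$ to its starting point, follow it $N$ times, and return to $y$. Applying (7) to this cycle and letting $N\to\infty$ proves the claim.

Now consider a cycle in an arbitrary closed hyperplane $\{\ell=0\}$. Then $\ell\in\mathcal A$. Choose $\ell_k\to\ell$ having penalties of order $\gamma$, and project the centers onto $\{\ell_k=0\}$ along a fixed transversal direction. Upper semicontinuity gives (7) for the original cycle. Finally let $\gamma\searrow1$. □

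The next lemma is Rockafellar's construction of a potential [13], written multiplicatively.

**Lemma 4.** *Let $V$ be an affine subspace of positive dimension meeting $\Omega$. If every cycle in $V$ has weight at least $1$, there is a positive locally Lipschitz function $u$ on $V\cap\Omega$ such that*
$$\mu\,\frac{u(b)}{u(z)}\le\Lambda(a,b,\mu)\quad\text{for every step in }V.\tag{8}$$

*Proof.* Fix $y_0\in V\cap\Omega$, and let $u(y)$ be the infimum of the weights of the chains in $V$ from $y$ to $y_0$. This number is finite. It is positive, since a fixed chain from $y_0$ to $y$ completes each of these chains to a cycle. Placing a step in front of a chain gives (8).

Suppose that the ball of center $z$ and radius $r$ lies in $\Omega$, and let $b\neq z$. Every positive rational $\mu<r/(r+\|b-z\|)$ is the ratio of a step from $b$ to $z$. Since $\Lambda\le1$, we get $u(b)/u(z)\le1+\|b-z\|/r$. Thus $\log u$ is locally Lipschitz. □

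**Lemma 5.** *If $\dim X\ge3$ and $K$ satisfies (E), every cycle has weight at least $1$.*

*Proof.* Every two-dimensional plane $\Pi$ meeting $\Omega$ lies in a closed hyperplane. Lemmas 3 and 4 give a function $u_\Pi$ satisfying (8) in $\Pi$.

Consider a cycle with centers $a_1,\dots,a_k$, and let $D$ be the set of their rational convex combinations. For distinct probability vectors $p,q\in\mathbb Q^k$, the linear map
$$(a_1,\dots,a_k)\mapsto\Big(\sum p_ia_i,\ \sum q_ia_i\Big)$$
is continuous and onto $X^2$, hence open. So the preimage of $G$ is residual in $\Omega^k$. By Baire's theorem and the upper semicontinuity of the weight, we may assume that any two distinct points of $D$ form a pair in $G$.

Let $x\ne y$ be in $D$, let $\Pi$ and $\Pi'$ be planes containing them, and put $u=u_\Pi$, $w=u_{\Pi'}$. For distinct $a,b\in D\cap[x,y]$ with midpoint $z$, (6) and (8) give
$$\frac{u(b)}{u(z)}+\frac{w(a)}{w(z)}\le2.$$
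By continuity this holds for all $a,b\in[x,y]$. Parametrize the segment, let $z$ be an interior point where $u$ and $w$ are differentiable, and take $a=z-\delta$, $b=z+\delta$. We obtain
$$\delta\left(\frac{u'}{u}-\frac{w'}{w}\right)(z)+o(\delta)\le0$$
for both signs of $\delta$. Hence $(\log u)'=(\log w)'$ almost everywhere, and $u/w$ is constant on $[x,y]$.

It follows that, for $x,y\in D$, the number $\rho(x,y)=u_\Pi(x)/u_\Pi(y)$ does not depend on the plane $\Pi$ containing $x$ and $y$. Any three points lie in a plane, so
$$\rho(x,y)\rho(y,z)=\rho(x,z)\qquad(x,y,z\in D).$$
All points of the cycle belong to $D$. By (8), its weight is at least $\prod_i\rho(b_i,b_{i+1})=1$, where $b_{k+1}=b_1$. □

**Theorem 1.** *Let $\dim X\ge3$.*

i) *If an additive class $K$ satisfies (E), then its members are locally Lipschitz and $K\subset K_u$ for some positive concave function $u$. This function is unique up to a constant factor.*

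ii) *The maximal additive classes satisfying (E) are exactly the classes $K_u$ with $u$ positive and concave.*

*Proof.* i) Lemmas 4 and 5 give a positive locally Lipschitz function $u$ on $\Omega$ satisfying (8) for all steps.

*Step 1: $u$ is concave.* For $(a,b)\in G$ and rational $\mu$, (6) and (8) yield $\mu u(b)+(1-\mu)u(a)\le u(z)$. By continuity this holds for all $a,b,\mu$.

*Step 2: every $g\in K$ is locally Lipschitz.* By (5) and (8),
$$g(z)-g(b)\le\Big(1-\mu\frac{u(b)}{u(z)}\Big)\big(g(a)-g(b)\big)\quad\text{if }g(a)>g(b).\tag{9}$$
This extends by continuity to real $\mu\in\,]0,1[$.

Take an open ball $B(x,2r)\subset\Omega$ on which $g$ is bounded and $\log u$ is Lipschitz. Let $z,b\in B(x,r/2)$ with $g(z)>g(b)$. Choose $a$ on the ray from $b$ through $z$ with $\|a-b\|=r$. Then $g(a)\ge g(z)$ and $1-\mu=\|z-b\|/r$. So (9) gives $g(z)-g(b)\le C\|z-b\|$, with $C$ independent of $z$ and $b$.

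*Step 3: $K\subset K_u$.* Restrict $g\in K$ and $u$ to a line. For small $\delta>0$, put $\Delta(t)=g(t-\delta)-g(t)$. Suppose that $\Delta(t)>0$. Then $\Delta(t-\delta)\ge0$ by quasiconvexity. Apply (9) to the points $t-2\delta$, $t-\delta$, $t$. With $k=u(t)/u(t-\delta)$, it becomes
$$k\,\Delta(t)\le(2-k)\,\Delta(t-\delta).$$
Since $2-k\le1/k$, we obtain
$$u(t)^2\Delta(t)\le u(t-\delta)^2\Delta(t-\delta).$$
In particular $\Delta(t-\delta)>0$, so the inequality can be iterated.

Let $s<t$ be points of differentiability of $g$. If $g'(t)<0$, take $\delta=(t-s)/N$, iterate $N$ times, divide by $\delta$ and let $N\to\infty$. This gives
$$u(s)^2g'(s)\le u(t)^2g'(t).$$
Reversing the line gives the same inequality when $g'(s)>0$. It is trivial when $g'(s)\le0\le g'(t)$. Hence $g\in K_u$.

*Step 4: uniqueness.* Suppose that $K\subset K_w$ with $w$ positive and concave. Then $\lambda\le\lambda_w$, and so $\Lambda\le\lambda_w$ because $\lambda_w$ is continuous. On a line, at a point $t$ where $u$ and $w$ are differentiable, (8) gives
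$$\frac{u(t+\delta)}{2u(t)}\le\lambda_w\big(t-\delta,t+\delta,\tfrac12\big)=\frac12+\delta\,\frac{w'(t)}{2w(t)}+o(\delta)$$
for both signs of $\delta$. Thus $(\log u)'=(\log w)'$ almost everywhere on every line, and $u/w$ is constant.

ii) By Remark 1, $K_u$ satisfies (E). So does any additive class $K\supset K_u$, and hence $K\subset K_w$ for some $w$. Uniqueness, applied to the class $K_u$, shows that $w$ is a multiple of $u$. Therefore $K=K_u$. The converse follows from i). □

For $u=1$, the next statement is a form of the linear perturbation criterion of [7].

**Corollary 1.** *Let $\dim X\ge3$ and let $u$ be positive and concave. A continuous function $f$ belongs to $K_u$ if and only if $f+g/u$ is quasiconvex for every continuous convex $g\ge0$. Moreover, $K_u$ is the only maximal additive class containing all these ratios $g/u$.*

*Proof.* The ratios form an additive class which satisfies (E) and lies in $K_u$. By Theorem 1 i), every additive class containing them lies in $K_u$. If all the functions $f+g/u$ are quasiconvex, then the functions $nf+g/u$, $n=0,1,2,\dots$, form such a class, so $f\in K_u$. The converse is immediate from Lemma 2. □

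**Remark 2.** On the Euclidean unit ball, take $u(x)=\sqrt{1-\|x\|^2}$. Along each chord, $\int u^{-2}dt$ is proportional to arc length in the Klein model. So $K_u$ is the class of geodesically convex functions on hyperbolic space.

## 4 Applications in convexity and normal calculus

We now replace (E) by a condition involving only sublevel sets.

**(S)** For every $\ell\in\mathcal A$ there are $f\in K$ and $c\in\mathbb R$ with $[f<c]=[\ell<0]$.

We write $f_\ell=f-c$. By continuity, $f_\ell$ vanishes on $[\ell=0]$.

**Lemma 6.** *An additive class satisfying (S) satisfies (E).*

*Proof.* Let $\ell\in\mathcal A$. If $\ell(a)<0<\ell(b)$, apply Lemma 1 to $f_\ell$ and $f_{-\ell}$ at the point $z\in\,]a,b[$ where $\ell$ vanishes. It gives $f_\ell(b)>0$. Hence $[f_\ell\le0]=[\ell\le0]$.

Choose a line $y_t=y_0+td$ with $y_0\in\Omega$ and $\ell(y_t)=t$, and put $g=f_{-\ell}$. Then $g(y_t)<g(y_0)$ for small $t>0$. A continuous function whose lower right Dini derivative is nonnegative on an interval is nondecreasing there. So there are arbitrarily small $s>0$ with
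$$\limsup_{t\searrow0}\frac{g(y_s)-g(y_{s+t})}{t}>0.$$
Apply (1) to $f_{\ell-s}$ and $g$ at the points $y_0,y_s,y_{s+t}$. It follows that $\limsup_{t\searrow0}f_{\ell-s}(y_{s+t})/t>0$. Thus $K$ contains an exact penalty for $\ell-s$. □

**Theorem 2.** *Let $\dim X\ge3$ and let $K$ be an additive class satisfying (S). There is a continuous affine function $u$, positive on $\Omega$, such that $uf$ is convex for every $f\in K$.*

*Proof.* By Lemma 6 and Theorem 1, the members of $K$ are locally Lipschitz and $K\subset K_u$ for some positive concave $u$.

Let $\sigma=(a,b,\mu)$ be a step from $b$ to $z$, and let $\sigma'=(a',z,\mu')$ be a step from $z$ back to $b$. Their common line lies in a closed hyperplane $\{\ell=0\}$. For $p\in[\ell<0]$ we have $f_\ell(p)<0=f_\ell(a)$, so (2) gives
$$|f_\ell(a+\mu(p-a))|\ge\lambda_u(a,p,\mu)\,|f_\ell(p)|.$$
The same holds with $a',\mu'$ in place of $a,\mu$.

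Let $0<\theta<\lambda_u(\sigma)\lambda_u(\sigma')$ and $M=\mu\mu'$. For $p\in[\ell<0]$ close to $b$, following the cycle $k$ times yields
$$|f_\ell(b+M^k(p-b))|\ge\theta^k|f_\ell(p)|>0.$$
Since $f_\ell$ is Lipschitz near $b$ and vanishes at $b$, we must have $\theta\le M$. Hence $\lambda_u(\sigma)\lambda_u(\sigma')\le\mu\mu'$. On the other hand, (3) gives
$$\lambda_u(\sigma)\ge\mu\frac{u(b)}{u(z)},\qquad\lambda_u(\sigma')\ge\mu'\frac{u(z)}{u(b)}.$$
Both inequalities are therefore equalities.

Thus $\lambda_u(a,b,\mu)=\mu u(b)/u(z)$ for all steps, and for real $\mu$ by continuity. The identity $\lambda_u(\sigma)+\lambda_u(\bar\sigma)=1$ now says that $u$ is affine. Multiplying (2) by $u(z)$ shows that $uf$ is convex. □

On the whole space, this leads to a characterization of convex functions by addition and sublevel sets alone.

**Corollary 2.** *Let $\dim X\ge2$ and let $K$ be an additive class on $X$. If every nonempty bounded open convex set is a strict sublevel set of a member of $K$, then all members of $K$ are convex. In $\mathbb R^n$ it suffices to assume this for open simplices.*

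*Proof.* In either case the restriction of $K$ to any open ball satisfies (S), and hence (E). The functions $\lambda$ and $\Lambda$ do not depend on the ball.

Given a step $\sigma$ and a rational $\mu'\in\,]0,1[$, complete $\sigma$ to a cycle by a step of ratio $\mu'$. This cycle lies on a line and in some ball. Lemma 3 and the bound $\Lambda\le1$ give $\Lambda(\sigma)\ge\mu\mu'$. Let $\mu'\to1$ and use (5) to obtain $\lambda(\bar\sigma)\le1-\mu$.

Hence $g(z)\le(1-\mu)g(a)+\mu g(b)$ for $g\in K$ whenever $g(a)>g(b)$. The other cases follow from symmetry and quasiconvexity, and continuity extends the inequality to real $\mu$. □

We next describe $K_u$ by subdifferentials and obtain a sum rule for normal operators.

**Proposition 2.** *Let $\dim X\ge3$ and let $u$ be positive and concave.*

i) *$f\in K_u$ if and only if $f$ is locally Lipschitz and $x\mapsto u(x)^2\partial f(x)$ is monotone.*

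ii) *If $f\in K_u$ and $x$ does not minimize $f$, then $N_f(x)=\mathbb R_+\partial f(x)$.*

iii) *If $f,g\in K_u$ and $x$ does not minimize $f+g$, then $N_{f+g}(x)\subset N_f(x)+N_g(x)$.*

*Proof.* Let $f\in K_u$. It is locally Lipschitz by Theorem 1. Put
$$I(x,y)=\int_0^1u(x+t(y-x))^{-2}dt=I(y,x).$$
Apply (2) with $a=x'$ and $b=x'+y-x$, and let $x'\to x$ and $\mu\searrow0$. This bounds the Clarke directional derivative and gives
$$I(x,y)\,u(x)^2\langle x^*,y-x\rangle\le f(y)-f(x)\qquad(x^*\in\partial f(x)).\tag{10}$$
Adding the inequality with $x$ and $y$ exchanged proves monotonicity. Conversely, wherever $t\mapsto f(x+td)$ is differentiable, its derivative equals $\langle x^*,d\rangle$ for some $x^*\in\partial f(x+td)$. So monotonicity of $u^2\partial f$ makes $u^2f'$ nondecreasing on lines. This proves i).

By (10), $\partial f(x)\subset N_f(x)$ at every point, and $0\notin\partial f(x)$ unless $x$ is a minimizer. When $0\notin\partial f(x)$, the normal cone to the sublevel set is contained in $\mathbb R_+\partial f(x)$ by [6, Theorem 2.4.7 and its first corollary]. This proves ii). Assertion iii) follows from ii) and the inclusion $\partial(f+g)\subset\partial f+\partial g$. □

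## 5 Smooth classes and sharpness of the assumptions

Let $X=\mathbb R^n$ and $\Sigma=\Omega\times S^{n-1}$. For $f\in C^2(\Omega)$ we regard $f'=Df(x)v$ and $f''=D^2f(x)(v,v)$ as functions on $\Sigma$. A class of $C^2$ functions is *nondegenerate* if at each point of $\Sigma$ some member has $f'>0$.

Call $P:\Sigma\to\mathbb R$ *admissible* if it is Borel, locally bounded and odd in $v$. Put
$$K^P=\{f\in C^2(\Omega):\ f''\ge Pf'\text{ on a residual subset of }\Sigma\}.$$
For smooth $P$, extended homogeneously of degree one in $v$, this is convexity along the solutions of $\ddot x+P(x,\dot x)\dot x=0$. These are the geodesics of a projectively flat spray (see [14]).

**Theorem 3.**

i) *For admissible $P$, the set $K^P$ is a nondegenerate additive class.*

ii) *Every nondegenerate additive class of $C^2$ functions is contained in some $K^P$ with $P$ admissible.*

iii) *If $P,Q$ are admissible and $K^P\subset K^Q$, then $P=Q$ on a residual set.*

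*Consequently, the classes $K^P$ are exactly the nondegenerate classes that are maximal among additive classes of $C^2$ functions.*

*Proof.* i) The set $K^P$ is closed under sums. On a compact segment, its members satisfy $f''\ge-C|f'|$ by continuity. By Gronwall's inequality, $f'$ stays positive once it is positive, so $f$ is quasiconvex.

Given $x_0\in\Omega$, choose a smooth function $\psi$ on $\Omega$ with compact sublevel sets, positive definite Hessian and minimum at $x_0$. It can be obtained by adding $\|x\|^2$ and a linear function to a smooth convex exhaustion of $\Omega$. Choose a continuous $\beta>0$ with $\beta(\psi)\ge P^2/(4\psi'')$ on $\Sigma$. Let $\varphi$ satisfy $\varphi'>0$ and $\varphi''=\beta\varphi'$. Then $k=\varphi\circ\psi$ satisfies
$$k''-Pk'=\varphi'(\psi)\big(\psi''-P\psi'+\beta(\psi)\psi'^2\big)\ge0.$$
So $k\in K^P$. Its derivative along each ray from $x_0$ is positive away from $x_0$. As $x_0$ is arbitrary, $K^P$ is nondegenerate.

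ii) A quasiconvex $C^2$ function has $f''\ge0$ wherever $f'=0$. Suppose that two members satisfy $f'>0>g'$ at a point of $\Sigma$. Applying this remark to a positive combination with zero derivative gives $g''/g'\le f''/f'$ there. Hence
$$P_-:=\sup\{g''/g':\ g'<0\}\ \le\ P_+:=\inf\{f''/f':\ f'>0\},$$
where $f,g$ range over the class. Both functions are finite, $P_-$ is lower semicontinuous and $P_+$ is upper semicontinuous. Also $P_-(x,v)=-P_+(x,-v)$. So $P=(P_-+P_+)/2$ is admissible, and all members satisfy $f''\ge Pf'$.

iii) Since $P$ and $Q$ are Borel, their restrictions to some residual set $R$ are continuous. We may take $R$ symmetric in $v$. Suppose that they differ at $(x_0,v_0)\in R$. Replacing $v_0$ by $-v_0$ if necessary, choose $p$ with $P(x_0,v_0)<p<Q(x_0,v_0)$. Let $\pi$ be the orthogonal projection onto $v_0^\perp$, and set
$$q(x)=\langle v_0,x-x_0\rangle+\frac p2\langle v_0,x-x_0\rangle^2+\frac N2\|\pi(x-x_0)\|^2 .$$

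For $(x,v)\in R$ near $(x_0,\pm v_0)$, the quantity $p\langle v_0,v\rangle^2-P(x,v)\langle v_0,v\rangle$ has a positive lower bound. For the other directions, $\|\pi v\|$ is bounded away from zero. Taking first $N$ large and then a small closed ball $B$ centered at $x_0$, we obtain $q''\ge Pq'$ at the points of $R$ over $B$.

Multiply the function $k$ from i) by a positive constant and add a constant, so that $k<q-1$ at $x_0$ and $k>q+1$ on the boundary of $B$. Let $\chi$ be smooth and convex with $\chi(t)=|t|$ for $|t|\ge1$. Define
$$f=\tfrac12\big(q+k+\chi(q-k)\big)\ \text{ on }B,\qquad f=k\ \text{ elsewhere}.$$
On $B$ this is a convex nondecreasing function of $(q,k)$, and $f=k$ near the boundary of $B$. So $f\in K^P$. Near $x_0$ we have $f=q$. Thus $f''<Qf'$ on the intersection of $R$ with a neighborhood of $(x_0,v_0)$, and $f\notin K^Q$. This contradiction proves iii).

The last assertion follows from i)–iii). □

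**Remark 3.** Let $P$ be continuous and admissible, and suppose that $K^P\subset K_u$ for a positive concave $u$. Then $P(x,\cdot)$ is the restriction of a linear form for every $x$.

Indeed, $u$ is differentiable on a residual set, relative to which $Du$ is continuous. Put $Q(x,v)=-2Du(x)v/u(x)$ on that set and $Q=0$ elsewhere. The monotonicity of $u^2f'$ gives $K^P\subset K^Q$. The assertion follows from Theorem 3 iii) and continuity.

**Example 1 (a fixed order $\gamma>1$ does not suffice).** Let $\Omega$ be the open unit ball of $\mathbb R^n$, $n\ge3$. Put $\psi(x)=\eta\|x\|^2$ and $F_\ell=(\ell^+)^\gamma e^\psi$, which is a penalty of order $\gamma$ for $\ell$. Where $\ell>0$, write $s=F_\ell'/F_\ell$. Since $|\psi'|\le2\eta$ and $\psi''=2\eta$,
$$\frac{F_\ell''}{F_\ell}=s^2-\frac{(s-\psi')^2}{\gamma}+2\eta\ \ge\ \frac{\gamma-1}{2\gamma}s^2+\eta\ \ge\ \varepsilon|s|\tag{11}$$
for small $\eta,\varepsilon>0$ depending only on $\gamma$.

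Take $P(x,v)=\varepsilon v_1^3$. Let $K$ consist of the $C^1$ functions for which, on every line, $f'$ is locally absolutely continuous and $f''\ge Pf'$ almost everywhere. By Gronwall's inequality, $K$ is an additive class. It contains $K^P$ and, by (11), every $F_\ell$. By Remark 3, it is contained in no $K_u$.

**Example 2 (Theorems 1 and 2 fail in the plane).** Let $\Omega$ be the open unit disc. For small $\varepsilon>0$, put
$$\kappa(v)=\varepsilon v_1^3,\qquad P(x,v)=\frac{-2\kappa(v)}{1+\kappa(v)\langle x,v\rangle}.$$
Since $P(0,\cdot)$ is not linear, $K^P$ is contained in no $K_u$. We show that it satisfies (S), and hence (E).

Let $\ell\in\mathcal A$ with $\|\nabla\ell\|=1$, and let $e$ be a unit vector parallel to $\{\ell=0\}$. Put
$$w(x)=1+\kappa(e)\langle x,e\rangle,\qquad A=\ell/w,\qquad B=\ell^2\exp\psi,$$
where $\psi$ is as in Example 1, with $\gamma=2$ and $\eta\le1/2$. The computation (11) applies on both sides of $\{\ell=0\}$ and gives $B''\ge c(\ell^2+\ell'^2)$ for some $c>0$.

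Next, $A''=-2(w'/w)A'$. The functions $P$ and $-2w'/w$ agree at $v=\pm e$ and have Lipschitz constants $O(\varepsilon)$ in $v$. So their difference is $O(\varepsilon|\ell'|)$, and
$$|A''-PA'|+|PB'|\le C\varepsilon(\ell^2+\ell'^2).$$
The constants $c$ and $C$ do not depend on $\ell$ or $\varepsilon$. For small $\varepsilon$, the function $F=A+B/10$ therefore belongs to $K^P$ for every $\ell$.

Finally, $F=\ell\cdot(1/w+\ell\exp\psi/10)$. The second factor is positive, because $1/w\ge1/2$, $|\ell|\le2$ and $\exp\psi\le2$. Hence $[F<0]=[\ell<0]$.
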